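\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pres}{\mathcal{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}

\title{\LARGE \bf Refinement gains add up: error and optimality of Kantorovich-guided abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov abstraction of a dynamical system can be built by repeatedly splitting the cell that moves the abstraction furthest in a Kantorovich metric. We ask whether these moves add up to the distance to the system. For a class that contains all volume-preserving systems, they do up to constant factors: on adaptive abstractions, the metric is equivalent to a weighted Hamming distance between sets of words. For arbitrary systems, we give a polynomial-time algorithm that finds a near-optimal partitioning.

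We then determine the optimal rate, and the rate of the greedy procedure, for smooth expanding interval maps. The greedy rate depends on a Diophantine exponent. In one explicit family it is optimal for almost every parameter and satisfies no polynomial bound for a residual set of parameters, while for a dense set the procedure does not converge at all.
\end{abstract}

\section{Introduction}

Finite abstractions make it possible to analyze and control a continuous system with discrete algorithms \cite{Tabuada}. When only outputs are observed, their states can be taken to be words of outputs \cite{L4DC}. Longer words describe the system better, but their number grows exponentially, so one would like to lengthen only some of them.

Banse, Romao, Abate and Jungers \cite{Source,TAC} proposed a greedy rule for this choice. They compare labeled Markov chains in the Kantorovich metric associated with the Cantor distance, and they split the cell that changes the current abstraction the most. We call this change the \emph{gain} of the splitting. A gain compares two abstractions with each other, whereas the quantity of interest is the \emph{error}, that is, the distance to the system. This raises the question studied here: \emph{do the gains add up to the error?} The triangle inequality gives one direction at best. Splitting a cell alters the output distribution at all later times, and different splittings could cancel or amplify each other.

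We show that these interactions are bounded whenever one step of the dynamics multiplies densities by at most some $J<2$. Each word then has an explicit weight, independent of the partitioning, and the distance between two abstractions is comparable to the total weight of the words on which they effectively differ. The constants depend on $J$ only, and no such constants exist for $J=2$.

To our knowledge, no bound on the error of the greedy procedure was known. Its convergence is left open in \cite{Source}, and \cite{TAC} proves behavioral inclusion. The metric itself is studied further in \cite{CK}. The approximation results of \cite{L4DC,HSCC,Gallo} concern memory of uniform length. Our analysis draws on two other lines of work. The first is that of context tree models \cite{Rissanen,BW}. There, trees that define finite-state machines are well understood \cite{MSW,Zhang}, statistics resembling our weights are used for pruning, and it is known that an uninformative context can have informative extensions \cite{RST}. The second is adaptive tree approximation \cite{BD}, where rates are given by zeros of partition functions \cite{KN}. That theory starts from a local and monotone error functional. Here locality has to be proved, and the failure of monotonicity is what decides the greedy rate.

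We make three contributions. First, we identify the process generated by any adaptive abstraction and prove the additive formula (Theorems~\ref{thm:core} and~\ref{thm:add}). Second, for any system, we find in polynomial time a partitioning with at most $2N$ splittings whose error is at most $\varepsilon$ plus six times the best error achievable with $N$ (Theorem~\ref{thm:select}). Third, we determine the limit of the greedy procedure and, for expanding maps, compare its exact exponent with the optimal one (Theorems~\ref{thm:limit}--\ref{thm:greedy}).

\paragraph*{Outline} Section~\ref{sec:add} establishes the additive formula. Section~\ref{sec:appl} turns to the choice of a partitioning and ends with an example. Proofs are collected in the appendix.

\paragraph*{Notations} We write $\A^*$ for the set of \emph{finite} words over a finite alphabet $\A$, $\Lambda$ for the empty word and $|w|$ for the length of $w$. The symbols $a,b$ denote letters. A word $v$ is a \emph{factor} of $uvu'$, and a nonempty set of words is \emph{factorial} if it contains all factors of its elements. The total variation distance $\TV$ is half the $\ell_1$ distance. We write $f\lesssim g$ if $f\le Cg$, where $C$ depends only on the system and on fixed auxiliary parameters, and $f\asymp g$ if $f\lesssim g\lesssim f$.

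\section{An additive formula for the Kantorovich error}\label{sec:add}

\subsection{Preliminaries}

A system $S=(X,\A,F,H)$ consists of measurable maps $F:X\to X$ and $H:X\to\A$. Its initial state $x$ is drawn from the normalized Lebesgue measure $\lambda$ on $X$, and its outputs are $H(x),H(F(x)),\dots$ The \emph{cell} $[w]$ is the set of states whose output sequence begins with $w$. Let
\[
p(w)=\lambda([w]),\qquad \Lang=\{w\in\A^*:p(w)>0\}.
\]
We set $p(b|w)=p(wb)/p(w)$ for $w\in\Lang$, and let $p(\cdot|w)$ be uniform otherwise. The following standing assumption is implied by \cite[Assumption~1]{Source}.

\begin{ass}
The set $\Lang$ is factorial.
\end{ass}

A \emph{law} is a function $q$ on $\A^*$ with $q(\Lambda)=1$ and $q(vb)=q(v)q(b|v)$, where each $q(\cdot|v)$ is a probability vector. Systems and labeled Markov chains generate laws, and we identify them with their laws when taking distances. Summing the recursion of \cite[Theorem~1]{Source} by parts (see also \cite[Theorem~1]{CK}), the Kantorovich metric of \cite{Source} becomes
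\begin{equation}\label{eq:d}
d(q,q')=\frac14\sum_{v\in\A^*}2^{-|v|}\,|q(v)-q'(v)|.
\end{equation}

\begin{defn}[Adaptive abstraction, \cite{Source,TAC}]
A \emph{tree} is a finite, nonempty, prefix-closed set $T\subseteq\Lang$. Its set of \emph{leaves} is $\W(T)=(T\A\cap\Lang)\setminus T$. The abstraction $\Sigma_T$ is the Markov chain on $\W(T)$ in which each state is labeled by its first letter, and\footnote{This is the transition rule of \cite{TAC}, also described in words in \cite{Source}. The formula displayed in \cite{Source} agrees with it whenever $|w'|\ge|w|-1$.}
\[
\mu_w=p(w),\qquad P_{w,w'}=\frac{\lambda([w]\cap F^{-1}[w'])}{p(w)}.
\]
\end{defn}

Up to null cells, the sets $\W(T)$ are the adaptive partitionings of \cite{Source}. The tree lists the cells that have been split, and $\Sigma_T$ has at most $(|\A|-1)|T|+1$ states. The error of a tree and the optimal error are
\[
e(T)=d(S,\Sigma_T),\qquad e_N^*=\min_{|T|\le N}e(T).
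\]
The \emph{gain} of a leaf $w$ is $d(\Sigma_T,\Sigma_{T\cup\{w\}})$. The greedy procedure \textsc{Refine} of \cite{Source} starts from $T_1=\{\Lambda\}$ and obtains $T_{N+1}$ by adding to $T_N$ a leaf of maximal gain. We let it run indefinitely, with exact gains and arbitrary tie-breaking.

Our first tool compares $d$ with the error made in predicting one letter at a geometrically distributed time. It is a discounted form of a standard telescoping argument (compare \cite{AHP}).

\begin{lem}\label{lem:R}
For any two laws, the quantity
\[
R(q,q')=\sum_{v\in\A^*}2^{-|v|-1}q(v)\,\TV\big(q(\cdot|v),q'(\cdot|v)\big)
\]
satisfies $d(q,q')\le R(q,q')\le3\,d(q,q')$.
\end{lem}

\subsection{The core of a partitioning}

The \emph{core} $T^\circ$ of a tree is the set of words all of whose factors lie in $T$. It is a factorial tree. Given a factorial set $L\subseteq\Lang$, let $c_L(v)$ be the shortest suffix of $v$ that is not in $L$, with $c_L(v)=v$ if $v\in L$. Define a law $q_L$ by
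\[
q_L(b|v)=p\big(b\,|\,c_L(v)\big).
\]
In particular $q_\Lang=p$.

\begin{thm}\label{thm:core}
For every tree $T$, the abstraction $\Sigma_T$ generates the law $q_{T^\circ}$.
\end{thm}

Thus splittings outside the core have no effect. Moreover, although the states of $\Sigma_T$ record future outputs, it generates the same process as a context tree model, which looks only at past outputs.

\subsection{Gains add up}

\begin{defn}[Weight]
The \emph{weight} of $w\in\Lang$ is
\begin{equation}\label{eq:gamma}
\gamma(w)=2^{-|w|}\sum_{a\in\A}p(aw)\,\TV\big(p(\cdot|aw),p(\cdot|w)\big).
\end{equation}
The weight $\gamma(U)$ of a set $U$ is the sum of the weights of its elements.
\end{defn}

The weight measures how much one more letter of history changes the prediction made after $w$. Note that $\gamma(\Lang)\le2$.

\begin{defn}[Tame system]
The system is \emph{$\kappa$-tame} if
\begin{equation}\label{eq:tame}
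\sum_{u\in\A^*}2^{-|u|}q(uv)\le\kappa\,q(v)\qquad\text{for all }v\in\A^*
\end{equation}
whenever $q$ is the law of $S$ or of one of its abstractions.
\end{defn}

\begin{prop}\label{prop:tame}
If $\lambda(F^{-1}B)\le J\lambda(B)$ for all measurable $B$ and some $J<2$, then $S$ is $\kappa$-tame with $\kappa=2/(2-J)$. In particular, volume-preserving systems are $2$-tame.
\end{prop}

Expanding maps are also tame, whatever their value of $J$ (Theorem~\ref{thm:opt}). We can now state the main structural result.

\begin{thm}\label{thm:add}
Let $S$ be $\kappa$-tame, and let each of $L,M$ be a factorial tree or $\Lang$. Then
\[
\frac{\gamma(L\triangle M)}{24\kappa}\le d(q_L,q_M)\le\frac\kappa4\,\gamma(L\triangle M),
\]
and $24$ can be replaced by $12$ if $L\subseteq M$. In particular, every tree $T$ satisfies
\begin{equation}\label{eq:error}
\frac{\gamma(\Lang\setminus T^\circ)}{12\kappa}\le e(T)\le\frac\kappa4\,\gamma(\Lang\setminus T^\circ).
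\end{equation}
\end{thm}

\begin{cor}\label{cor:sum}
Let $S$ be $\kappa$-tame and let $T^{(1)}\subseteq T^{(2)}\subseteq\cdots$ be trees. Then $e(T^{(n)})\le3\kappa^2e(T^{(1)})$ for all $n$. If their union is $\Lang$, then
\[
e(T^{(1)})\le\sum_{n\ge1}d\big(\Sigma_{T^{(n)}},\Sigma_{T^{(n+1)}}\big)\le3\kappa^2e(T^{(1)}).
\]
\end{cor}

For a volume-preserving system, the gains therefore add up to the error within a factor $12$, whatever the dimension, the alphabet and the order of the splittings. The threshold $J<2$ is sharp.

\begin{exmp}
Let $X$ be an interval made of cells $[0],\dots,[n],[*],[-],[+]$. In units of measure $\epsilon$, the cell $[i]$ has length $2^i$ for $i\ge1$, the cells $[0]$ and $[*]$ have length $2$, and the cells $[\pm]$ have length $1$. Cut $[1]$, $[0]$, $[*]$ into two pieces each, of lengths $(1,1)$, $(\frac12,\frac32)$, $(1,1)$. The piecewise affine map $F$ sends $[i]$ onto $[i-1]$ for $i\ge2$, sends $[1]\to[0]\to[*]\to[-]\cup[+]$ piece by piece, and fixes $[\pm]$. Here $J=2$.

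The letter following $*$ has distribution $(\frac14,\frac34)$ on trajectories that start in $[0]$, and $(\frac12,\frac12)$ on those that start in $[*]$ or in any $[i]$ with $i\ge1$. Every other letter determines its successor. For $L=\{\Lambda\}$ and $M=\{\Lambda,*\}$, this gives
\[
R(p,q_L)=\frac{\epsilon}{16},\qquad R(p,q_M)=\sum_{i=1}^n\frac{2^{-i-3}\,2^i\epsilon}{4}=\frac{n\epsilon}{32}.
\]
By Lemma~\ref{lem:R}, a single splitting multiplies the error by at least $n/6$.
\end{exmp}

\section{Application to adaptive refinement}\label{sec:appl}

\subsection{A near-optimal abstraction}

This subsection does not require tameness. As in \cite[Assumption~2]{Source}, we suppose that the probabilities $p(w)$ can be evaluated exactly.

Call a word \emph{random} if it equals $v$ with probability $2^{-|v|-1}p(v)$. Then $R(p,q_L)$ is the expectation of
\[
\ell_L(v)=\TV\big(p(\cdot|v),p(\cdot|c_L(v))\big).
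\]
On factorial sets, this loss is an affine function of the indicator vector of $L$. It can therefore be minimized by a minimum cut, which leads to Algorithm~\ref{alg:select}.

\begin{algorithm}[ht!]
\caption{$\textsc{Select}(S,N,\varepsilon)$}\label{alg:select}
\begin{algorithmic}
\State $\eta\gets\varepsilon/4$, \quad $m\gets\lceil(N|\A|+3)/\eta^2\rceil$
\State Draw independent random words $v_1,\dots,v_m$
\State $V\gets$ the set of their factors
\State Define $\hat R(L)=\frac1m\sum_i\ell_L(v_i)$
\For{$j=1,\dots,\lfloor1/\eta\rfloor+1$}
\State $L_j\gets$ a factorial $L\subseteq V$ minimizing $\hat R(L)+\frac{j\eta}{N}|L|$
\EndFor
\State \Return the $L_j$ of least $\hat R$ among those with $|L_j|\le2N$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:select}
For every system, every $N\ge1$ and every $\varepsilon\in(0,1)$, Algorithm~\ref{alg:select} returns a tree $T$ with $|T|\le2N$. With probability at least $0.99$,
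\[
e(T)\le6\,e_N^*+\varepsilon.
\]
The expected number of arithmetic operations and evaluations of $p$ is polynomial in $N$, $|\A|$ and $1/\varepsilon$.
\end{thm}

By comparison, the complexity bound for \textsc{Refine} in \cite{Source} contains the factor $|\A|^{\log_2(1/\varepsilon)}$.

\subsection{The limit of the greedy procedure}

For $\tau\ge0$, let $G_\tau$ be the set of words of $\Lang$ all of whose nonempty factors have weight greater than $\tau$. This set is factorial, and it is finite if $\tau>0$.

\begin{thm}\label{thm:limit}
Let $S$ be $\kappa$-tame, let $\beta=3\kappa^2$, and suppose that $G_0$ is infinite. Then the greedy trees $T_N$ are factorial, and for every $\tau>0$,
\begin{equation}\label{eq:sandwich}
\begin{aligned}
N\ge|G_\tau|&\ \Longrightarrow\ G_{\beta\tau}\subseteq T_N,\\
N\le|G_{\beta\tau}|&\ \Longrightarrow\ T_N\subseteq G_\tau.
\end{aligned}
\end{equation}
Their union is $G_0$, and $e(T_N)\to0$ if and only if $\gamma(\Lang\setminus G_0)=0$.
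\end{thm}

If $G_0$ is finite, the same proof shows that the procedure reaches $G_0$ and then sees only zero gains. In either case, a word of small weight delays every word that contains it as a factor. We now measure this effect.

\subsection{Rates for expanding systems}

\begin{defn}[Expanding system]
Let $X=[0,1)$ and $\A=\{0,\dots,k-1\}$ with $k\ge2$. An \emph{expanding system} is given by functions $h_a\in C^3([0,1])$ with $0<h_a'<1$, such that the intervals $h_a(X)$ partition $X$ from left to right. On $h_a(X)$, we set $F=h_a^{-1}$ and $H=a$. The system is \emph{nonlinear} if some $h_a''$ is not identically zero. It is \emph{nondegenerate} if the vectors $(h_a''(x))_a$ and $(h_a'''(x))_a$ never both vanish at a point $x\in[0,1]$.
\end{defn}

Such a system preserves volume if and only if $\sum_ah_a'=1$. Define
\[
\omega(w)=2^{-|w|}p(w)^2,\quad
\Pres(\alpha)=\lim_{n\to\infty}\frac1n\log\sum_{|w|=n}\omega(w)^\alpha.
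\]
The pressure $\Pres$ is convex and strictly decreasing, with $\Pres(0)>0>\Pres(\frac12)$. Let $s\in(0,\frac12)$ be its zero.

\begin{thm}\label{thm:opt}
Every nonlinear expanding system is tame and satisfies
\[
e_N^*\asymp N^{-(1-s)/s}.
\]
The brute-force tree $T=\{w:|w|<n\}$ has error $e(T)\asymp|T|^{\Pres(1)/\log k}$. Its exponent $-\Pres(1)/\log k$ is strictly smaller than $(1-s)/s$, unless $p(w)\asymp k^{-|w|}$.
\end{thm}

Apart from this exceptional case, adaptivity thus saves a power of the number of states. Whether \textsc{Refine} obtains this saving depends on how far $\gamma(w)$ can fall below its natural size $\omega(w)$. Let
\[
\phi(w)=\frac{\gamma(w)}{\omega(w)},\qquad
\sigma=\limsup_{|w|\to\infty}\frac{\log\phi(w)}{\log\omega(w)}\in[0,\infty].
\]

\begin{thm}\label{thm:greedy}
Consider a nondegenerate expanding system with $\gamma(w)>0$ for all $w\ne\Lambda$. The greedy trees satisfy
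\begin{equation}\label{eq:exponent}
\liminf_{N\to\infty}\frac{\log(1/e(T_N))}{\log N}
=\min\left\{\frac{1-s}{s},\ \frac1{s(1+\sigma)}\right\}.
\end{equation}
If $\sigma<s/(1-s)$, then $e(T_N)\asymp e_N^*$.
\end{thm}

\begin{cor}\label{cor:generic}
For each $k\ge2$, one has $e(T_N)\asymp e_N^*$ on a $C^3$-open and dense set of expanding systems. For $k\ge3$, the same holds within the class of volume-preserving expanding systems.
\end{cor}

\subsection{An example}

Volume-preserving systems with two outputs behave differently.

\begin{exmp}\label{ex:family}
For $t\in[0,1]$, let $S_t$ be given by
\[
h_0(x)=\frac x2+\frac{x^3-3tx^2}{18},\quad h_1(x)=x-h_0(x)+h_0(1).
\]
Both derivatives lie in $[\frac13,\frac23]$. Each $S_t$ is volume-preserving and nondegenerate, with an inflection point at $x=t$.
\end{exmp}

In this family, each word $w$ has exactly one parameter $t_w$ at which its weight vanishes, and $\phi(w)\asymp|t-t_w|$. Hence $\sigma$ is a Diophantine exponent: it measures how well $t$ is approximated by the numbers $t_w$.

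\begin{cor}\label{cor:family}
For the systems $S_t$ of Example~\ref{ex:family}, the following hold.
\begin{enumerate}
\item The countable set $Q=\{t_w:w\ne\Lambda\}$ is dense in $[0,1]$. If $t\in Q$, then $\inf_Ne(T_N)>0$. If $t\notin Q$, then $e(T_N)\to0$.
\item For Lebesgue-almost every $t$, one has $e(T_N)\asymp e_N^*$.
\item For a residual set of $t\notin Q$, one has $\limsup_NN^\alpha e(T_N)=\infty$ for every $\alpha>0$.
\end{enumerate}
\end{cor}

For instance, the word $w=0$ has $t_w\approx0.255$. At this parameter \textsc{Refine} splits $1,11,111,\dots$ forever and never splits the cell $[0]$, which covers about half of the state space. Brute-force refinement converges polynomially for every $t$.

\section{Conclusion and further research}

For tame systems, the Kantorovich error of an adaptive abstraction is, up to constants, the total weight of the words missing from its core. The greedy procedure collects these weights, but it can reach a word only after all its factors. This explains both its generic optimality on expanding maps and its failures, which a selection by minimum cuts avoids.

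All our results use exact probabilities, and the rates are limited to expanding maps of an interval. Finite-sample versions, and rates for hyperbolic systems in higher dimension, remain open. We also do not know whether the size $2N$ in Theorem~\ref{thm:select} can be reduced to $N$.

\appendix

\subsection{Proof of Lemma~\ref{lem:R}}

Let $f=q-q'$. Then $f(\Lambda)=0$ and
\[
f(vb)=f(v)\,q'(b|v)+q(v)\big(q(b|v)-q'(b|v)\big).
\]
View the three terms as functions of $(v,b)$, and take their $\ell_1$ norms with weights $2^{-|v|-1}$. By \eqref{eq:d}, these norms are $4d$, $2d$ and $2R$, respectively. The triangle inequality gives $|4d-2R|\le2d$.

\subsection{Proof of Theorem~\ref{thm:core}}

We record two facts about a factorial set $L$.
\begin{itemize}
\item[(a)] If $w\in L$, then $c_L(v)=v$ for every prefix $v$ of $w$ or of $aw$, since the proper suffixes of $v$ are factors of $w$. Hence $q_L$ and $p$ agree on $w$, $wb$, $aw$ and $awb$.
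\item[(b)] If $w\notin L$, then $c_L(uw)=c_L(w)$ for all $u$.
\end{itemize}

We first reduce to factorial trees. If $T$ is not factorial, it contains a word $w=av$ with $v\notin T$. Take a longest one. No word $wb$ lies in $T$, since $vb\notin T$, so $T'=T\setminus\{w\}$ is a tree. It has the same core as $T$.

As $v\in\Lang\setminus T$, some prefix $z$ of $v$ is a leaf of $T$. It is also a leaf of $T'$, and $F([w])\subseteq[z]$. Thus the states $wb$ of $\Sigma_T$ and the state $w$ of $\Sigma_{T'}$ all have label $a$ and move to $z$ with probability one. Merging the states $wb$ therefore preserves the generated law. It produces $\Sigma_{T'}$, because initial and incoming probabilities add. Repeating this step, we reach $T^\circ$.

Now let $T=L$ be factorial, and let $Y_1Y_2\dots$ have law $q_L$. Let $n_i$ be the least $n\ge i$ with $Y_i\dots Y_n\notin L$, and put $Z_i=Y_i\dots Y_{n_i}$. Each $n_i$ is a stopping time, and $n_i\le n_{i+1}$ because $L$ is factorial. Hence $Y_1\dots Y_{n_i}$ determines $Z_1,\dots,Z_i$. By (a), $Z_1$ has distribution $\mu$.

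Condition on $Y_1\dots Y_{n_i}$, with $Z_i=w=av$. The word $Z_{i+1}$ begins with $v$. For $n_i\le n<n_{i+1}$, we have $Y_i\dots Y_n\notin L$ and $Y_{i+1}\dots Y_n\in L$, so that
\[
c_L(Y_1\dots Y_n)=Y_i\dots Y_n.
\]
Multiplying the conditional probabilities of the successive letters, we find that $Z_{i+1}$ equals a given leaf $w'$ beginning with $v$ with probability $p(aw')/p(w)=P_{w,w'}$. Thus $(Z_i)$ is the chain $\Sigma_L$, and its labels are $(Y_i)$.

\subsection{Proof of Proposition~\ref{prop:tame}}

For the system, $\sum_{|u|=n}p(uv)=\lambda(F^{-n}[v])\le J^np(v)$. For an abstraction, $(\mu P)_w=\lambda(F^{-1}[w])\le J\mu_w$. Hence $\mu P^n\le J^n\mu$, and again $\sum_{|u|=n}q(uv)\le J^nq(v)$. It remains to multiply by $2^{-n}$ and sum over $n$.

\subsection{Proof of Theorem~\ref{thm:add}}

We begin with the upper bound for $L\subseteq M$. The word $c_M(v)$ is obtained from $c_L(v)$ by prepending letters one at a time. Each step passes from a word $w\in M\setminus L$ to a suffix $aw$ of $v$. We apply the triangle inequality along these steps and write $v=uaw$, which gives
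\begin{multline*}
R(q_M,q_L)\le\sum_{w\in M\setminus L}\sum_a2^{-|w|-2}\,\TV\big(p(\cdot|aw),p(\cdot|w)\big)\\
\times\sum_u2^{-|u|}q_M(uaw).
\end{multline*}
By \eqref{eq:tame} and fact (a), the last sum is at most $\kappa q_M(aw)=\kappa p(aw)$. Lemma~\ref{lem:R} yields $d(q_L,q_M)\le\frac\kappa4\gamma(M\setminus L)$. The general case follows from the triangle inequality through $q_{L\cap M}$.

For the lower bound, let $L,M$ be arbitrary and put $\Delta(v)=\TV(q_M(\cdot|v),q_L(\cdot|v))$. Let $w\in M\setminus L$. By (a), $q_M(\cdot|w)=p(\cdot|w)$ and $q_M(\cdot|aw)=p(\cdot|aw)$. By (b), $q_L(\cdot|aw)=q_L(\cdot|w)$. Therefore
\[
\TV\big(p(\cdot|aw),p(\cdot|w)\big)\le\Delta(aw)+\Delta(w).
\]
The terms $|u|\le1$ of \eqref{eq:tame} give $\sum_ap(aw)\le(2\kappa-2)p(w)$. Using (a) again,
\begin{multline*}
\gamma(w)\le4\sum_a2^{-|aw|-1}q_M(aw)\Delta(aw)\\
+(4\kappa-4)\,2^{-|w|-1}q_M(w)\Delta(w).
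\end{multline*}
We sum over $w$ and apply Lemma~\ref{lem:R}:
\[
\gamma(M\setminus L)\le4\kappa\,R(q_M,q_L)\le12\kappa\,d(q_L,q_M).
\]
The same holds with $L$ and $M$ exchanged. Finally, \eqref{eq:error} is the case $L=T^\circ$, $M=\Lang$, by Theorem~\ref{thm:core}.

\subsection{Proof of Corollary~\ref{cor:sum}}

The cores $L_n$ of the trees $T^{(n)}$ are nested. By Theorem~\ref{thm:add}, both $e(T^{(n)})$ and the sum of the successive distances are at most
\[
\tfrac\kappa4\,\gamma(\Lang\setminus L_1)\le3\kappa^2e(T^{(1)}).
\]
If the trees exhaust $\Lang$, so do their cores, and $e(T^{(n)})\to0$ by \eqref{eq:error}. The remaining bound is then the triangle inequality.

\subsection{Proof of Theorem~\ref{thm:select}}

Let $v^{(i)}$ be the suffix of $v$ of length $i$, and let $\delta_i=\TV(p(\cdot|v),p(\cdot|v^{(i)}))$. For a factorial set $L$, the indices $i$ with $v^{(i)}\in L$ form an initial segment, so
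\[
\ell_L(v)=\delta_0+\sum_{i<|v|}\mathbf 1\{v^{(i)}\in L\}\,(\delta_{i+1}-\delta_i).
\]
Consider the directed graph on $V\setminus\{\Lambda\}$ with arcs from each word to its nonempty proper factors. Computing $L_j$ amounts to finding a vertex set of minimum total cost, for real costs, with no outgoing arc. This problem reduces to one minimum cut \cite{Picard}. A random word is drawn by choosing its length and then its letters one by one. The lengths are geometric, so the expected cost is polynomial.

There are at most $2^{2N|\A|}$ trees of size at most $2N$, since a tree is determined by listing, in breadth-first order, which children of each node it contains. As $0\le\ell_L\le1$, Hoeffding's inequality gives
\[
|\hat R(L)-R(p,q_L)|\le\eta
\]
for all factorial trees with $|L|\le2N$, except with probability at most $2\cdot2^{2N|\A|}e^{-2m\eta^2}\le2e^{-6}<0.01$.

By Theorem~\ref{thm:core}, $e_N^*$ is attained by a factorial tree $L^*$. Note that $\hat R(L^*\cap V)=\hat R(L^*)$. Choose $j$ with $(j-1)\eta\le\hat R(L^*)<j\eta$. By the minimality of $L_j$,
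\[
\hat R(L_j)+\frac{j\eta}N|L_j|\le\hat R(L^*)+j\eta\le\min\{2j\eta,\ 2\hat R(L^*)+\eta\}.
\]
Hence $|L_j|\le2N$, and the returned tree satisfies $\hat R(T)\le2\hat R(L^*)+\eta$. On the event above, Lemma~\ref{lem:R} gives
\[
e(T)\le R(p,q_T)\le2R(p,q_{L^*})+4\eta\le6e_N^*+\varepsilon.
\]

\subsection{Proof of Theorem~\ref{thm:limit}}

Let $T$ be a factorial tree, and call a leaf $w$ \emph{admissible} if all its proper factors lie in $T$. If $w$ is not admissible, then $(T\cup\{w\})^\circ=T$ and the gain of $w$ is zero. If it is, then $T\cup\{w\}$ is factorial, and by Theorem~\ref{thm:add} the gain lies between $\gamma(w)/(12\kappa)$ and $\kappa\gamma(w)/4$.

Let $\tau\ge0$. Suppose that $T_N$ is factorial, that $T_N\subseteq G_\tau$ and that $G_{\beta\tau}\not\subseteq T_N$. A shortest word of $G_{\beta\tau}\setminus T_N$ is an admissible leaf, and its gain exceeds $\beta\tau/(12\kappa)=\kappa\tau/4$. The selected leaf is therefore admissible and has weight greater than $\tau$. Hence $T_{N+1}$ is factorial and contained in $G_\tau$.

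For $\tau=0$, since $G_0$ is infinite, induction shows that every $T_N$ is factorial and contained in $G_0$. For $\tau>0$, it shows that for every $N$ either $T_N\subseteq G_\tau$ or $G_{\beta\tau}\subseteq T_N$. Since $|T_N|=N$ and $G_{\beta\tau}\subseteq G_\tau$, this implies \eqref{eq:sandwich}. The sets $G_{\beta\tau}$ exhaust $G_0$, so the trees $T_N$ do too. The last claim follows from \eqref{eq:error}.

\subsection{Proof of Theorem~\ref{thm:opt}}

Write $h_w=h_{a_1}\circ\dots\circ h_{a_n}$ for $w=a_1\dots a_n$, so that $[w]=h_w(X)$ and $\Lang=\A^*$. Let $\rho=\max_{a,x}h_a'(x)<1$. The chain rule and a geometric series give $|\log h_u'(x)-\log h_u'(x')|\le C|x-x'|$, uniformly in $u$. Consequently
\begin{equation}\label{eq:mult}
p(uv)\asymp p(u)p(v),\qquad\omega(uv)\asymp\omega(u)\omega(v).
\end{equation}

\emph{Tameness.} The ratio $p(b|uv)/p(b|v)$ is the mean of $h_u'$ on $[vb]$ divided by its mean on $[v]$. It is therefore at most $\exp(C\rho^{|v|})$. The same bound holds for $q_L(b|uv)/q_L(b|v)$. Indeed, this ratio is $1$ if $v\notin L$, while if $v\in L$, then $c_L(v)=v$ and $c_L(uv)$ ends with $v$. Multiplying over the prefixes of a word gives
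\[
q_L(uv)\le e^{C/(1-\rho)}q_L(u)q_L(v).
\]
Thus \eqref{eq:tame} holds with $\kappa=2e^{C/(1-\rho)}$.

\emph{Weights.} Let $g_a(v)=p(av)/p(v)$, which is the mean of $h_a'$ on $[v]$. Then \eqref{eq:gamma} reads
\[
\gamma(w)=2^{-|w|-1}\sum_{a,b}p(wb)\,|g_a(wb)-g_a(w)|.
\]
Let $\xi_0<\xi_1<\xi_2$ be the endpoints of the adjacent cells $[w0]$ and $[w1]$, and let $D_a(w)$ be the second divided difference of $h_a$ at these points. Then
\[
g_a(w1)-g_a(w0)=(\xi_2-\xi_0)D_a(w),
\]
and $D_a(w)=h_a''(\xi)/2$ for some $\xi\in[w]$. Since $p(wb)\asymp\xi_2-\xi_0\asymp p(w)$, we obtain
\begin{equation}\label{eq:phi}
\max_a|D_a(w)|\lesssim\phi(w)\lesssim\max_a\sup_{[w]}|h_a''|.
\end{equation}
When $k=2$, $g_a(w)$ lies between $g_a(w0)$ and $g_a(w1)$, so the first inequality is an equivalence.

In particular $\gamma\lesssim\omega$. Since $\sum_v\omega(v)\le2$, \eqref{eq:mult} gives
\begin{equation}\label{eq:above}
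\gamma(\{w:u\text{ is a factor of }w\})\lesssim\omega(u).
\end{equation}
By nonlinearity, some $|h_a''|$ is bounded away from zero on some cell $[u_0]$. Therefore
\begin{equation}\label{eq:below}
\gamma(u_0v)\gtrsim\omega(v)\qquad\text{for all }v.
\end{equation}

\emph{Counting.} On the full shift, let $\psi(a_1a_2\dots)=\log h_{a_1}'(x)$, where $x=\lim_nh_{a_2\dots a_n}(0)$. This potential is H\"older continuous, and its Birkhoff sums of order $|w|$ on the cylinder of $w$ equal $\log p(w)$ up to a bounded error. Hence $\Pres(\alpha)$ is the pressure of $\alpha(2\psi-\log2)$. We use two classical facts.
\begin{itemize}
\item A H\"older potential has a Gibbs measure \cite[Chapter~1]{Bowen}. Since $\Pres(s)=0$, this gives a law $\nu$ with $\nu(w)\asymp\omega(w)^s$.
\item The function $\Pres$ is strictly convex unless $\psi$ is cohomologous to a constant \cite[Chapter~4]{PP}. In that case $p(w)\asymp c^{|w|}$, and necessarily $c=1/k$.
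\end{itemize}
Adding a letter at either end of a word at least halves $\omega$. So for $0<\tau<1$, the set $\Omega_\tau=\{w:\omega(w)>\tau\}$ is a factorial tree. Its $(k-1)|\Omega_\tau|+1$ leaves satisfy $\omega\asymp\tau$, and their $\nu$-masses sum to one. Thus
\begin{equation}\label{eq:count}
|\Omega_\tau|\asymp\tau^{-s},\qquad\sum_{w\in\W(\Omega_\tau)}\omega(w)\asymp\tau^{1-s}.
\end{equation}

\emph{Rates.} By \eqref{eq:error}, \eqref{eq:above} and \eqref{eq:count}, $e(\Omega_\tau)\lesssim\tau^{1-s}$, so $e_N^*\lesssim N^{-(1-s)/s}$. Conversely, choose $\tau\asymp N^{-1/s}$ with $|\Omega_\tau|\ge2N$. A tree of size at most $N$ misses at least $N$ of the words $u_0v$ with $v\in\Omega_\tau$. By \eqref{eq:error} and \eqref{eq:below}, its error is $\gtrsim N\tau\asymp N^{-(1-s)/s}$.

The brute-force tree has size $\asymp k^n$. By \eqref{eq:above} and \eqref{eq:below}, its error is $\asymp\sum_{|w|=n}\omega(w)$, which is $\asymp e^{n\Pres(1)}$ by \eqref{eq:mult}. Finally, strict convexity gives $0=\Pres(s)<(1-s)\log k+s\Pres(1)$, which is the last claim.

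\subsection{Proof of Theorem~\ref{thm:greedy}}

Let $Z$ be the set of common zeros of the $h_a''$ in $[0,1]$. By nondegeneracy these zeros are isolated, so $Z$ is finite. We set $\dist(\cdot,Z)=1$ if $Z$ is empty. We claim that, for $w\ne\Lambda$,
\begin{equation}\label{eq:dist}
\dist([w],Z)\lesssim\phi(w)\lesssim\dist([w],Z)+p(w).
\end{equation}
The upper bound follows from \eqref{eq:phi}, as the $h_a''$ are Lipschitz. For the lower bound, each point of $[0,1]$ has a neighborhood on which, for one letter $a$, we have $|h_a''|\gtrsim\dist(\cdot,Z)$. Finitely many of these neighborhoods cover $[0,1]$, and the cell of every long enough word lies in one of them. For such words \eqref{eq:phi} applies. The finitely many other words have $\phi(w)>0$ by hypothesis.

Note also that $G_0=\A^*$, so Theorem~\ref{thm:limit} applies.

\emph{Upper bound on the error.} If $\sigma=\infty$, we only need $e(T_N)\le1$. Otherwise fix $\theta>\sigma$ with $\theta\ne s/(1-s)$, so that
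\begin{equation}\label{eq:dioph}
\phi(w)\gtrsim\omega(w)^\theta\qquad\text{for all }w\ne\Lambda.
\end{equation}
Let $0<\tau<1$. For $y\in\{\tau,2\tau,4\tau,\dots\}$, put $r=\tau/y\le1$ and
\[
U_y=\{u\ne\Lambda:\ y<\omega(u)\le2y,\ \gamma(u)\le\tau\}.
\]
No word of $U_y$ is a proper prefix of another, and each has $\phi(u)<r$. By \eqref{eq:dioph}, $U_y$ is empty unless $y\lesssim\tau^{1/(1+\theta)}$.

For $u\in U_y$, let $\hat u$ be its shortest prefix with $p(\hat u)<r$, or $\hat u=u$ if there is none. Then $\hat u\ne\Lambda$, and \eqref{eq:mult} and \eqref{eq:dist} give, in both cases,
\[
p(\hat u)\gtrsim r,\qquad\dist([\hat u],Z)\lesssim r,\qquad\phi(\hat u)\lesssim r.
\]
Distinct words $\hat u$ have disjoint cells. Indeed, if $\hat u$ were a proper prefix of $\hat v$, then $p(\hat u)\ge r$, so $u=\hat u$ would be a proper prefix of $v$. These disjoint intervals have length $\gtrsim r$ and are at distance $\lesssim r$ from the finite set $Z$, so their number is bounded. By \eqref{eq:dioph}, each satisfies $\nu(\hat u)\lesssim r^{s/\theta}$. Therefore
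\[
|U_y|\,y^s\lesssim\sum_{u\in U_y}\nu(u)\lesssim r^{s/\theta}.
\]

A word outside $G_\tau$ has a nonempty factor of weight at most $\tau$. This factor either lies in some $U_y$ or begins with a leaf of $\Omega_\tau$. By \eqref{eq:above} and \eqref{eq:count},
\begin{align*}
\gamma(\A^*\setminus G_\tau)
&\lesssim\tau^{1-s}+\sum_{\tau\le y\lesssim\tau^{1/(1+\theta)}}y^{1-s}(\tau/y)^{s/\theta}\\
&\lesssim\tau^{1-s}+\tau^{1/(1+\theta)}.
\end{align*}
Here the sum is geometric with ratio $2^{1-s-s/\theta}\ne1$, so it is controlled by its end terms.

Since $\gamma\lesssim\omega$, \eqref{eq:count} gives $|G_{\tau/\beta}|\lesssim\tau^{-s}$. By \eqref{eq:sandwich}, $G_\tau\subseteq T_N$ for some $\tau\asymp N^{-1/s}$, and \eqref{eq:error} yields
\[
e(T_N)\lesssim N^{-(1-s)/s}+N^{-1/(s(1+\theta))}.
\]
Letting $\theta\downarrow\sigma$ proves the inequality $\ge$ in \eqref{eq:exponent}. If $\sigma<s/(1-s)$, we can take $\theta<s/(1-s)$. The first term then dominates, and $e(T_N)\asymp e_N^*$.

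\emph{The size of $G_\tau$.} We show that $|G_\tau|\gtrsim\tau^{-s'}$ for each fixed $s'\in(0,s)$. Given $n$, let $B$ be the set of words of length $2n$ whose closed cell meets $Z$, so that $|B|\le2|Z|$. Call \emph{blocks} the words of length $n$ that are not factors of a word of $B$.

By \eqref{eq:mult}, there is $K\ge1$ with $\omega(uv)\ge\omega(u)\omega(v)/K$. Also $\sum_{|v|=n}\omega(v)^s\ge c>0$ for all $n$, and $\omega(v)\le2^{-n}$ when $|v|=n$. Hence
\[
\sum_{\text{blocks }v}\Big(\frac{\omega(v)}K\Big)^{s'}
\ge\frac{2^{n(s-s')}}{K^{s'}}\Big(c-2|Z|(n+1)2^{-ns}\Big).
\]
Fix $n$ so large that this is at least $1$.

Give a concatenation of blocks $w=v_1\dots v_j$ the mass $\prod_i(\omega(v_i)/K)$, which is at most $\omega(w)$. The concatenations of mass greater than $\tau$ form a finite tree over the alphabet of blocks. Splitting a leaf of such a tree does not decrease the sum of the $s'$-th powers of the masses of the leaves, so this sum is at least $1$. There are therefore at least $\tau^{-s'}$ leaves, and $\gtrsim\tau^{-s'}$ concatenations of mass greater than $\tau$.

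Let $w$ be one of them. It has no factor in $B$, since any factor of length $2n$ contains a whole block. Thus a nonempty factor $v$ of $w$ either is shorter than $2n$ or begins with a word of length $2n$ outside $B$. By positivity of the weights and \eqref{eq:dist}, $\phi(v)\ge c'$ for a constant $c'>0$. Then $\gamma(v)\ge c'\omega(v)\ge c'\omega(w)>c'\tau$. So $w\in G_{c'\tau}$, which proves the bound.

\emph{Lower bound on the error.} By Theorem~\ref{thm:opt}, the left side of \eqref{eq:exponent} is at most $(1-s)/s$. This suffices if $\sigma=0$. Otherwise let $0<\theta<\sigma$. There are arbitrarily long words $u$ with $\gamma(u)\le\tau$, where $\tau=\omega(u)^{1+\theta}$. For such a word, take $N=|G_{\beta\tau}|\gtrsim\tau^{-s'}$. By \eqref{eq:sandwich}, $T_N\subseteq G_\tau$, so $u_0u\notin T_N$. By \eqref{eq:error} and \eqref{eq:below},
\[
e(T_N)\gtrsim\omega(u)=\tau^{1/(1+\theta)}\gtrsim N^{-1/(s'(1+\theta))}.
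\]
These values of $N$ tend to infinity. Letting $s'\uparrow s$ and $\theta\uparrow\sigma$ completes the proof.

\subsection{Proof of Corollary~\ref{cor:generic}}

Consider the systems with $Z=\emptyset$ and $\gamma(w)>0$ for all $w\ne\Lambda$. For them $\phi\asymp1$ on nonempty words by \eqref{eq:dist}, so $\sigma=0$ and Theorem~\ref{thm:greedy} applies.

This set is open. Indeed, $Z=\emptyset$ is an open condition. By uniform continuity and \eqref{eq:phi}, it forces $\gamma(w)>0$ for all $w$ beyond a locally uniform length. The finitely many remaining conditions are open.

For density, add $\epsilon_ax(1-x)$ to $h_a$ for $a=0,1$. In the volume-preserving case, subtract both terms from $h_2$. The $C^1$ curve $(h_0'',h_1'')$ has zero area, so we can choose $(2\epsilon_0,2\epsilon_1)$ arbitrarily small and off this curve. This makes $Z$ empty. Next, approximate the branches in $C^3$ by polynomials, keeping their endpoint values and, where required, the identity $\sum_ah_a'=1$.

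Finally, consider the segment from this system to the volume-preserving system obtained from the branches $(a+x)/k$ by subtracting $x(1-x)/(2k)$ from the first and adding it to the second. Along the segment, each $D_0(w)$ is a polynomial in the parameter. It is nonzero at the far end, where $h_0''>0$. By \eqref{eq:phi}, all weights are positive for all but countably many parameters. A small such parameter keeps $Z$ empty.

\subsection{Proof of Corollary~\ref{cor:family}}

Let $m_w(t)=(\xi_0+\xi_1+\xi_2)/3$, a point interior to the cell $[w]$ of $S_t$. A direct computation gives
\[
D_0(w)=-D_1(w)=(m_w(t)-t)/6.
\]
Since $|\partial_th_a|\le\frac16$ and $h_a'\le\frac23$, the chain rule gives $|\partial_th_w|\le\frac12$. Thus $m_w$ is a $\frac12$-Lipschitz map of $[0,1]$ into itself. It has a unique fixed point $t_w$, and
\[
\tfrac12|t-t_w|\le|t-m_w(t)|\le\tfrac32|t-t_w|.
\]
By \eqref{eq:phi} with $k=2$, we get $\phi(w)\asymp|t-t_w|$.

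1) If $t$ lies in the closed cell of $w$ for $S_t$, then $|t-t_w|\le2p(w)\le2(\frac23)^{|w|}$. Hence $\{t_w:|w|\ge j\}$ is dense for every $j$.

If $t\notin Q$, then $G_0=\A^*$, and $e(T_N)\to0$ by Theorem~\ref{thm:limit}. Now let $t=t_w$ with $w\ne\Lambda$, and let $a$ be the letter with which $w$ does not begin. A word of weight zero has $t$ in the interior of its cell. Since $t\in[w]$, all words beginning with $a$ have positive weight. So $G_0$ contains all powers of $a$ and is infinite, while $aw\notin G_0$. By Theorem~\ref{thm:limit} and \eqref{eq:error},
\[
e(T_N)\ge\gamma(aw)/(12\kappa)>0\qquad\text{for all }N.
\]

2) We indicate the dependence on $t$ by a subscript. The function $\log h_w'(x)$ is a sum of $|w|$ terms with uniformly bounded $t$-derivatives, so $|\partial_t\log\omega_t(w)|\le C|w|$. Also $\log(1/\omega_t(w))\ge|w|\log2$. Given $\eta>0$, there is therefore $\delta>0$ such that
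\[
|t-t'|\le\delta\ \Longrightarrow\ \omega_t(w)^{1+\eta}\le\omega_{t'}(w)\quad\text{for all }w.
\]
As $s_t$ is the exponent of convergence of $\sum_w\omega_t(w)^\alpha$, exchanging $t$ and $t'$ shows that $s_{t'}\le(1+\eta)s_t$.

Fix $t'$. The series $\sum_w\omega_{t'}(w)^{(1+\eta)s_{t'}}$ converges. By the Borel--Cantelli lemma, almost every $t$ within $\delta$ of $t'$ satisfies
\[
|t-t_w|\ge\omega_{t'}(w)^{(1+\eta)s_{t'}}\ge\omega_t(w)^{(1+\eta)^3s_t}
\]
for all but finitely many $w$. Cover $[0,1]$ by finitely many such intervals and let $\eta\to0$ along a sequence. For almost every $t\notin Q$, we obtain $\sigma_t\le s_t<s_t/(1-s_t)$, and Theorem~\ref{thm:greedy} applies.

3) For each $j$, the set
\[
\bigcup_{|w|\ge j}\{t:|t-t_w|<\omega_t(w)^j\}
\]
is open, and it is dense by part 1). The intersection of these sets, with $Q$ removed, is residual. On it $\sigma_t=\infty$, so the right side of \eqref{eq:exponent} is zero, which proves the claim.

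\end{document}
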